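# The Value of Knowing the Dynamics in Online Optimization with Noisy Gradient Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much better a moving minimizer can be tracked when the dynamics of the cost are known. The costs are strongly convex with condition number $\kappa$, their dynamics are arbitrary, and an algorithm observes one noisy gradient per step, at its own decision. Given any $K$ algorithms, such as the optimal ones for $K$ candidate models, we construct one algorithm whose regret is within a constant factor of each of theirs, plus $O(\log K)$. When the measurement noise dominates the gradients, we determine the best dimension-free factor exactly. It is the value of a planar extremal problem and lies between $\kappa-1/\kappa$ and $\kappa$. At every noise level, the factor tends to one under fast sampling of a cost with continuous Hessian. For unknown linear stochastic dynamics, a bank of Kalman filters attains these factors against the best algorithm that knows the model, with logarithmic overhead and no persistence of excitation.

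## I. Introduction

An algorithm that tracks a minimizer from gradient measurements uses each decision twice: as its answer, and as the location of its next measurement. Tripathi, Pasqualetti and Raissi [1] considered costs whose latent parameters follow unknown linear stochastic dynamics. They collect gradients along a persistently exciting sequence, identify the dynamics, and forecast the minimizer. Their error bound contains a bias that more data do not remove.

Their work raises a basic question: how much tracking performance must be lost by not knowing the dynamics? We study this question in closed loop, where measurements keep arriving and every query is charged. The benchmark is the best causal algorithm that knows the model. That algorithm may query where the gradient is informative about the future, and an uninformed algorithm never sees those measurements. We show that they can be simulated, at a price which strong convexity repays.

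**Related work.** Unstructured methods have guarantees in terms of a bound on the drift [4]–[6]. Structured methods use a known deterministic model [7], [8] or, for quadratic costs, a known stochastic one [9]. Linear models are identified from gradients in [1]–[3], [10], without comparison to the optimal informed algorithm. Polylogarithmic regret against the Kalman filter is known for a fixed output matrix [11]. Here the output matrix depends on the decision, which creates a dual effect [12]. In control with bilinear observations, this effect can make certainty equivalence lose an amount linear in the horizon [13].

One-gradient ensemble methods [14], [15] run specially designed learners on surrogate losses and inherit their regret bounds. Combining general bandit algorithms requires stability and has overhead polynomial in $K$ [16]. We compete with the actual regret of arbitrary algorithms.

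Several tools are borrowed. Our weights use the surrogate loss of [14], and the link between optimization error and acquired information is from [17]. Correlating two noise sequences is Sato's device [18], paired with wiretap coding [19] in [20]. The Gram-matrix argument follows performance estimation [21], and filter banks go back to [22].

**Contributions.** First, we give an algorithm that competes with every member of a countable family on every cost sequence (Theorem III.4). Second, we prove that its factor is exactly optimal in the noise-dominated regime (Theorem IV.1). Third, we show that minimizing a good forecast of the cost achieves the same factors, and apply this to the model of [1] (Theorem III.6 and Corollary III.7).

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathrm{KL}$ the relative entropy. Logarithms are natural. For $0<\mu<L$, $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on a Euclidean space, and $\kappa=L/\mu$. All maps and choices of minimizers are Borel measurable.

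## II. Problem formulation

At time $t=1,\dots,T$, an algorithm chooses $x_t$ in a compact convex set $X\subset\mathbb R^n$ and observes

$$y_t=\nabla f_t(x_t)+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I_n).\tag{1}$$

It may use $y_1,\dots,y_{t-1}$ and a private random seed. The cost sequence may be deterministic or random. The cost sequence, the seed and the noises $w_1,\dots,w_T$ are mutually independent. A known noise covariance $R\succ0$ reduces to (1) by a linear change of variables. We assume:

- **(A1)** Each $f_t$ belongs to $\mathcal F_{\mu,L}$.
- **(A2)** Its minimizer $x_t^*$ over $\mathbb R^n$ lies in $X$, and $\|\nabla f_t\|\le G$ on $X$.

Nothing is assumed about how $f_t$ evolves. The regret of an algorithm $\pi$ is

$$\mathcal R(\pi)=\sum_{t=1}^T\mathbb E\big[f_t(x_t)-f_t(x_t^*)\big],$$

where $\pi$ is run on its own measurements. It lies between $\mu/2$ and $L/2$ times the tracking error $\sum_t\mathbb E\|x_t-x_t^*\|^2$. For a given law of the costs, $\mathcal R^*=\inf_\pi\mathcal R(\pi)$ is the best regret achievable with knowledge of that law.

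**Definition 1 (Value of a model).** Let $F\in\mathcal F_{\mu,L}$ be defined on $\mathbb R^2$, let $x\ne u$, and let $e$ be a unit vector orthogonal to $x-u$. The triple $(F,x,u)$ is *admissible* if

$$\|\nabla F(x)\|<|e^\top\nabla F(u)|.$$

We define

$$\rho^*(\kappa)=\sup_{(F,x,u)\text{ admissible}}\frac{F(x)-\min F}{F(u)-\min F}.$$

Here $u$ represents the informed algorithm and $x$ the uninformed one. Admissibility will mean that the first can receive new information faster than the second can catch up. Section IV-A shows directly that admissible triples exist and that $\rho^*(\kappa)>1$.

## III. Simulation of informed algorithms and optimal tracking

The method has three stages. We feed a competing algorithm artificial measurements built from ours. We convert the price of this simulation into a regret bound. Finally, we choose decisions that pay this price for all competitors at once.

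### A. Simulation from one gradient per step

Fix $\tau\ge1$ and a deterministic algorithm with decisions $x_t$. Let $\mathsf Q$ be the law of its measurements $y=(y_1,\dots,y_T)$, and let $\mathcal R$ be its regret.

**Definition 2 (Shadow).** A *shadow* of an algorithm $\pi$ is specified by $\eta>0$, $\alpha\in(-1,1)$ and bounded maps $\Gamma_t:X\times X\to\mathbb R^n$. It runs $\pi$ and answers the query $u_t$ of $\pi$ with

$$v_t=\alpha y_t+\Gamma_t(x_t,u_t)+\sqrt{1-\alpha^2}\,w_t',\tag{2}$$

where the $w'_t\sim\mathcal N(0,\sigma^2I_n)$ are fresh noises. With $d_t=x_t-u_t$, its weight is

$$Z_t=\exp\Big(\frac1{2\sigma^2}\sum_{s\le t}\big[2\eta\,y_s^\top d_s-\tau\eta^2\|d_s\|^2\big]\Big).$$

Let $\xi$ collect the fresh noises and the seed of $\pi$. Our algorithm *covers the shadow at price* $\ell$ if, for some law $\mathsf P$ of $y$,

$$\mathrm{KL}(\mathsf Q\|\mathsf P)+\log\mathbb E_{y\sim\mathsf P}\,\mathbb E_\xi Z_T\le\ell.\tag{3}$$

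The answers (2) have the wrong mean, and $\pi$ may be arbitrarily sensitive to this error. The next lemma charges the error in relative entropy, so it never has to be propagated through $\pi$.

**Lemma III.1 (Simulation inequality).** *Suppose (3) holds. Our run can be coupled with a genuine run $(u_t)$ of $\pi$ on the same costs so that, with $a_t=\nabla f_t(x_t)$ and $b_t=\nabla f_t(u_t)$,*

$$\sum_t\mathbb E\big[2\eta\,a_t^\top d_t-\tau\eta^2\|d_t\|^2\big]\le2\sigma^2\ell+\sum_t\frac{\mathbb E\|b_t-\alpha a_t-\Gamma_t(x_t,u_t)\|^2}{1-\alpha^2}.\tag{4}$$

*Proof.* Let $\mathbb P$ be the law of $(y,\text{seed},v)$ when $y\sim\mathsf P$ and $v$ follows (2). Let $\mathbb Q$ be its law when $y$ follows (1) and

$$v_t=b_t+\alpha w_t+\sqrt{1-\alpha^2}\,w'_t.$$

The noises added to $b_t$ are independent $\mathcal N(0,\sigma^2I_n)$ vectors, independent of the costs. Thus $(u_t)$ is a genuine run of $\pi$ under $\mathbb Q$.

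Condition on all of $y$, the seed, the costs and $v_1,\dots,v_{t-1}$. Both rules make $v_t$ Gaussian with covariance $(1-\alpha^2)\sigma^2I_n$. Since $w_t=y_t-a_t$, their means differ by $b_t-\alpha a_t-\Gamma_t(x_t,u_t)$. The chain rule, with convexity of $\mathrm{KL}$ to remove the conditioning on the costs, gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\sum_t\frac{\mathbb E\|b_t-\alpha a_t-\Gamma_t(x_t,u_t)\|^2}{2(1-\alpha^2)\sigma^2}.$$

The Donsker–Varadhan inequality gives $\mathbb E_{\mathbb Q}\log Z_T\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}Z_T$. Under $\mathbb Q$, the noise $w_t$ is independent of $d_t$, so $\mathbb E\,y_t^\top d_t=\mathbb E\,a_t^\top d_t$. This yields (4). ∎

### B. From simulation to regret

A *curvature model of accuracy* $\delta>0$ is a deterministic sequence of maps $D_t$ such that, almost surely,

$$\|\nabla f_t(u)-\nabla f_t(x)-D_t(x,u)\|\le\delta\|u-x\|\qquad\text{for all }x,u\in X.$$

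It says nothing about the linear term of $f_t$. The choice $D_t(x,u)=\frac{L+\mu}2(u-x)$ always has accuracy $(L-\mu)/2$.

**Lemma III.2 (Regret comparison).** *For each bound below there are parameters $(\eta,\alpha,\Gamma)$, independent of $\pi$ and of the costs, such that covering the resulting shadow of $\pi$ at price $\ell\ge0$ implies the bound.*

*(i) For every $\tau\ge1$,*

$$\mathcal R\le\big(1+\tau^2(\kappa-1)\big)\mathcal R(\pi)+\frac{\tau\sigma^2}{\mu}\,\ell.\tag{5}$$

*(ii) Given a curvature model of accuracy $\delta$,*

$$\mathcal R\le\Big(1+\frac{27\kappa\tau^2\delta^2}{4\mu^2}\Big)\mathcal R(\pi)+\frac{3\tau\sigma^2}{2\mu}\,\ell.\tag{6}$$

*(iii) For every $\rho>\rho^*(\kappa)$ there are $\tau_0>1$ and $c$, depending only on $\kappa$ and $\rho$, such that for $\tau\le\tau_0$,*

$$\mathcal R\le\rho\,\mathcal R(\pi)+\frac{c\,\sigma^2}{\mu}\,\ell.\tag{7}$$

*Proof.* For (i) and (ii), take $\Gamma_t=\alpha D_t$ and $\alpha=1/(1+z)$ with $z>0$. Put $r_t=b_t-a_t-D_t(x_t,u_t)$. By Cauchy–Schwarz,

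$$\frac{\|b_t-\alpha a_t-\Gamma_t\|^2}{1-\alpha^2}=\frac{\|zb_t+r_t\|^2}{z(z+1)+z}\le\frac z{1+z}\|b_t\|^2+\frac1z\|r_t\|^2.\tag{8}$$

Smoothness gives $\sum_t\mathbb E\|b_t\|^2\le2L\mathcal R(\pi)$.

*(i)* Take $D_t(x,u)=\mu(u-x)$, $\eta=\mu/\tau$ and $z=\tau(\kappa-1)$. The function $f_t-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. Hence [23, Thm. 2.1.5]

$$a_t^\top d_t-\frac\mu2\|d_t\|^2\ge f_t(x_t)-f_t(u_t)+\frac{\|r_t\|^2}{2(L-\mu)}.$$

Substitute this and (8) into (4). The terms in $r_t$ cancel, leaving

$$\frac{2\mu}\tau\big(\mathcal R-\mathcal R(\pi)\big)\le2\sigma^2\ell+\frac{2Lz}{1+z}\mathcal R(\pi).$$

Since $1+z\ge\kappa$, this implies (5).

*(ii)* Take $\eta=2\mu/(3\tau)$ and $z=9\tau\delta^2/(2\mu^2)$. By strong convexity,

$$2\eta\,a_t^\top d_t-\tau\eta^2\|d_t\|^2\ge2\eta\big(f_t(x_t)-f_t(u_t)\big)+\frac{2\mu^2}{9\tau}\|d_t\|^2.$$

The last term is at least $\|r_t\|^2/z$. Therefore $2\eta(\mathcal R-\mathcal R(\pi))\le2\sigma^2\ell+2Lz\mathcal R(\pi)$, which is (6).

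*(iii)* Dividing the costs and the noise by $\mu$, we may assume $\mu=1$.

*Step 1: a convex cone.* For $F\in\mathcal F_{1,\kappa}$ in any dimension and points $x,u$, put $d=x-u$, $a=\nabla F(x)$ and $b=\nabla F(u)$. Let $s(F,x,u)$ consist of

$$s_1=F(x)-\min F,\qquad s_2=F(u)-\min F,$$

and the Gram matrix of $(d,a,b)$. The set $\mathcal S$ of these vectors is a convex cone: direct sums add them, and rescaling $F$ to $\lambda^2F(\cdot/\lambda)$ multiplies them by $\lambda^2$.

The slice $s_1+s_2=1$ is compact. Indeed, move the minimizer to $0$, set $\min F=0$, and restrict $F$ to the span of $x,u,a,b$. This preserves $s$ and leaves dimension at most four. Since $\|x\|^2+\|u\|^2\le2(s_1+s_2)$, the Arzelà–Ascoli theorem applies. In particular $\mathcal S$ is closed, and $\|d\|^2\le4(s_1+s_2)$.

For $(\eta,\alpha,\beta)\in(0,\infty)\times(-1,1)\times\mathbb R$, define

$$q(s;\eta,\alpha,\beta)=\frac{\|b-\alpha a+\beta d\|^2}{1-\alpha^2}-2\eta\,a^\top d+\eta^2\|d\|^2,\qquad\psi(s)=\inf_{\eta,\alpha,\beta}q.$$

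The function $q$ is linear in $s$. It is convex in $(\eta,\alpha,\beta)$, because $\|v\|^2/t$ is jointly convex and decreasing in $t>0$, and $1-\alpha^2$ is concave.

*Step 2: $\psi(s)\ge0$ implies $s_1\le\rho^*s_2$.* Suppose first that $\psi(s)>0$. We may assume $s_1>s_2$, so $a_\parallel:=a^\top d/\|d\|>0$. Let $a_\perp,b_\perp$ be the components of $a,b$ orthogonal to $d$, and put $\gamma=a_\parallel^2+\psi(s)$. Minimizing $q$ over $\eta$ and $\beta$ gives

$$\|b_\perp-\alpha a_\perp\|^2\ge\gamma(1-\alpha^2)$$

for $|\alpha|<1$, and hence for all real $\alpha$. Minimizing the difference over $\alpha$ shows that $b_\perp^\top W^{-1}b_\perp\ge1$, where $W=\gamma I+a_\perp a_\perp^\top$. The unit vector $e$ proportional to $W^{-1}b_\perp$ is orthogonal to $d$, and

$$(e^\top b)^2\ge e^\top We>a_\parallel^2+(e^\top a)^2.$$

So the restriction of $F$ to the plane $u+\operatorname{span}\{d,e\}$ gives an admissible triple. Restriction can only raise $\min F$. Since $s_1>s_2$, this can only increase the ratio, and so $s_1\le\rho^*s_2$.

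Now let $s^0$ come from an admissible triple. There $a_\perp$ and $b_\perp$ are scalars, and the identity

$$(b_\perp-\alpha a_\perp)^2-(1-\alpha^2)(b_\perp^2-a_\perp^2)=(\alpha b_\perp-a_\perp)^2$$

gives $\psi(s^0)\ge b_\perp^2-\|a\|^2>0$. If $\psi(s)=0$, then $\psi(s+\lambda s^0)>0$ for every $\lambda>0$. Apply the first case and let $\lambda\to0$.

*Step 3: one choice of parameters.* The set $\mathcal S_\rho=\{s\in\mathcal S:s_1+s_2=1,\ s_1\ge\rho s_2\}$ is compact and convex. By Step 2, the upper semicontinuous function $\psi$ is negative on it. Sion's minimax theorem [24] gives

$$\inf_{\eta,\alpha,\beta}\ \max_{\mathcal S_\rho}q=\max_{\mathcal S_\rho}\psi<0.$$

Fix $(\eta,\alpha,\beta)$ and $c_0>0$ with $q\le-c_0$ on $\mathcal S_\rho$, and take $\Gamma_t(x,u)=\beta(u-x)$.

Under the coupling of Lemma III.1, the vector $\bar s=\sum_t\mathbb E\,s(f_t,x_t,u_t)$ lies in $\mathcal S$, with $\bar s_1=\mathcal R$ and $\bar s_2=\mathcal R(\pi)$. If $\bar s_1\le\rho\bar s_2$, we are done. Otherwise (4) gives

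$$c_0(\bar s_1+\bar s_2)\le-q(\bar s)\le2\sigma^2\ell+4(\tau-1)\eta^2(\bar s_1+\bar s_2).$$

For $\tau\le\tau_0:=1+c_0/(8\eta^2)$, this yields $\mathcal R\le4\sigma^2\ell/c_0$. ∎

### C. Computing the decision

Take countably many shadows, indexed by $j$, and numbers $\omega_j>0$ with $\sum_j\omega_j\le1$. Set

$$\tau=1+\frac{G^2}{\sigma^2},\qquad\lambda_j=\frac{\eta_jG}{\sigma^2},\qquad\Psi_j(r)=\int_0^re^{-\lambda_j^2z^2/2}\sinh(\lambda_jz)\,dz.$$

Our decision is a weighted center of the queries of the shadows:

$$x_t\in\arg\min_{x\in X}\ \sum_j\omega_j\,\mathbb E_\xi\big[Z^j_{t-1}\,\Psi_j(\|x-u_t^j\|)\big].\tag{9}$$

The expectation is over the randomness of the shadows only, so $x_t$ is a function of $y_1,\dots,y_{t-1}$.

**Lemma III.3 (Covering).** *Rule (9) covers shadow $j$ at price $\log(1/\omega_j)$.*

*Proof.* For fixed data, $Z^j_{t-1}\le\exp(\sum_{s<t}\|y_s\|^2/2\sigma^2)$. Also $0\le\Psi_j'\le1$ and $\Psi'_j(0)=0$. The objective in (9) is therefore differentiable on $\mathbb R^n$. Projecting $x$ onto $X$ increases none of the distances, so $x_t$ is a global minimizer and the gradient of the objective vanishes there.

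Condition on the costs, the past and $\xi$, and omit the index $j$. Put $r=\|d_t\|$ and $\chi=a_t^\top d_t/(Gr)\in[-1,1]$, with $\chi=0$ if $r=0$. Averaging over $w_t$ gives

$$\mathbb E\frac{Z_t}{Z_{t-1}}=e^{\chi\lambda r-\lambda^2r^2/2}\le e^{-\lambda^2r^2/2}(\cosh\lambda r+\chi\sinh\lambda r)\le1+\frac{a_t^\top}G\,\nabla_x\Psi(\|x-u_t\|)\Big|_{x=x_t}.$$

Multiply by $\omega_jZ^j_{t-1}$, average over $\xi$ and sum over $j$. The gradient term vanishes. By induction, $\sum_j\omega_j\mathbb EZ^j_T\le1$, which gives (3) with $\mathsf P=\mathsf Q$. ∎

**Theorem III.4 (Universal tracking).** *Let $\pi_1,\pi_2,\dots$ be arbitrary algorithms, let $\omega_i>0$ with $\sum_i\omega_i\le1$, and let $\tau=1+G^2/\sigma^2$. For each of (5), (6) and (7), under the condition stated with it, there is one algorithm satisfying that bound with*

$$\pi=\pi_i,\qquad\ell=\log(1/\omega_i),$$

*for every $i$ and every cost sequence satisfying (A1)–(A2).*

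*Proof.* Run (9) on the shadows supplied by Lemma III.2, and apply Lemma III.3. ∎

**Remark 1.** Taking $\pi_i$ optimal, or nearly so, for the $i$th of $K$ models bounds the loss from not knowing the model. The bounds involve neither the dimension, the horizon nor the speed of the drift. If white measurement noise is sampled with period $h$, then $\sigma^2$ is proportional to $1/h$. Thus $\tau\to1$ as $h\to0$, and (7) applies.

**Corollary III.5 (Fast sampling).** *Fix $\mu,L,G,\sigma$ and $X$, and let each $\pi_i$ be defined for every horizon. There is one algorithm with the following property. For every $i$, every $\epsilon>0$ and every continuous $H:X\times[0,1]\to\mathbb R^{n\times n}$, there is $c<\infty$ such that*

$$\mathcal R\le(1+\epsilon)\mathcal R(\pi_i)+c$$

*for all $T$ and all costs satisfying (A1)–(A2) with $\nabla^2f_t(x)=H(x,t/T)$ on $X$.*

*Proof.* Use one shadow from Lemma III.2(ii) for each triple $(i,\hat H,\delta)$. Here $\hat H$ is a matrix of polynomials with rational coefficients, $\delta\in\{1,\frac12,\frac13,\dots\}$, and

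$$D_t(x,u)=\int_0^1\hat H\big(x+z(u-x),t/T\big)(u-x)\,dz.$$

Choose positive weights independent of $T$. Take $\delta$ small enough that the factor in (6) is at most $1+\epsilon$. By the Weierstrass theorem, some $\hat H$ is uniformly within $\delta$ of $H$. Apply Lemmas III.2(ii) and III.3 to that shadow. ∎

The list may contain every algorithm with a finite description. On such costs, a single algorithm is then asymptotically at least as good as each listed algorithm whose regret diverges, including the leading constant.

### D. Unknown parameter dynamics

As in [1], let $f_t(x)=g(x)^\top\theta(t)$, where $g:\mathbb R^n\to\mathbb R^p$ is known and continuously differentiable. Write $\nabla f_t(x)=C(x)\theta(t)$. Given a statistical model class, the shadows are needed only in the proof.

A *forecaster* maps past measurements to an estimate $\hat\theta(t)$ and, for each query $x$, to a law for $y_t$ with mean $C(x)\hat\theta(t)$. We require this law to satisfy

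$$\mathbb E\,e^{z^\top(y_t-C(x)\hat\theta(t))}\le e^{\tau\sigma^2\|z\|^2/2}\qquad\text{for all }z\in\mathbb R^n.\tag{10}$$

**Theorem III.6 (Minimizing the forecast).** *Choose $x_t\in\arg\min_{x\in X}g(x)^\top\hat\theta(t)$, and let $\mathsf P$ be the law of $y$ whose successive conditionals are the forecasts. Under (A1)–(A2), the conclusions of Lemma III.2 hold with $\mathcal R^*$ in place of $\mathcal R(\pi)$ and $\ell=\mathrm{KL}(\mathsf Q\|\mathsf P)$.*

*Proof.* First-order optimality gives $(C(x_t)\hat\theta(t))^\top(x_t-u)\le0$ for every $u\in X$. By (10), the weight of every shadow is a supermartingale under $\mathsf P$. Thus every shadow of every algorithm is covered at price $\ell$. Apply Lemma III.2 and take the infimum over $\pi$. ∎

For example, put prior weights $\omega_i$ on countably many laws of $\theta$ satisfying (A1)–(A2), linear or not. By Hoeffding's lemma, the Bayesian forecaster satisfies (10) with $\tau=1+G^2/\sigma^2$. Under law $i$, it has $\ell\le\log(1/\omega_i)$.

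We now treat the dynamics of [1]:

$$\theta(t+1)=\bar\theta+A(\theta(t)-\bar\theta)+w_p(t),\qquad w_p(t)\sim\mathcal N(0,Q),\qquad\theta(1)\sim\mathcal N(\theta_1,\Sigma_1).$$

The whole model $m=(A,Q,\bar\theta,\theta_1,\Sigma_1)$ is unknown. Let $\Theta$ be a known compact convex set of parameters whose costs satisfy (A1)–(A2). Put $M=\max_X\|C(x)\|$ and $\mathcal E=\{\theta(t)\in\Theta\text{ for all }t\le T\}$.

Let $\mathcal M$ contain the models whose five components have norm at most $B$, with $\|A^k\|\le B$ for $0\le k\le T$, and with

$$\Pr(\mathcal E)\ge\frac34,\qquad\sum_t\mathbb E\operatorname{dist}(\theta(t),\Theta)^2\le\frac{\sigma^2}{M^2}.\tag{11}$$

**Remark 2.** Condition (11) corresponds to the margin-to-noise condition of [1]. Suppose $\theta$ is stationary with mean $\bar\theta$ and covariance $\Sigma$. By Gaussian concentration, (11) holds if $\Theta$ contains the ball about $\bar\theta$ of radius

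$$\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\|\Sigma\|\log(c_1T)},\qquad c_1=\max\{4,\,2M^2\|\Sigma\|/\sigma^2\}.$$

We need no invertibility, controllability, stability margin or excitation.

Let $\Lambda=2+T+n+p+B+M+\sigma+1/\sigma$. Take an $\varepsilon$-net $\mathcal M_0\subset\mathcal M$ of minimal size, with $\varepsilon=\Lambda^{-c_2}$ for a large absolute constant $c_2$. Then $\log|\mathcal M_0|=O(p^2\log\Lambda)$.

For each $m\in\mathcal M_0$, run the Kalman predictor with output matrices $C(x_t)$. Let $\hat\theta_m(t)$ and $P_m(t)$ be its mean and covariance, and let $\tilde\theta_m(t)$ be the projection of $\hat\theta_m(t)$ onto $\Theta$. Model $m$ forecasts

$$\mathcal N\big(C(x)\tilde\theta_m(t),\ C(x)P_m(t)C(x)^\top+\sigma^2I_n\big).$$

Mix these forecasts with weights proportional to the products of their past densities. Then minimize the forecast cost as in Theorem III.6.

**Corollary III.7 (Unknown linear dynamics).** *For every true model in $\mathcal M$, with regrets computed conditionally on $\mathcal E$, this algorithm satisfies the conclusions of Lemma III.2 against $\mathcal R^*$, with*

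$$\tau=1+2G^2/\sigma^2,\qquad\ell=O(p^2\log\Lambda).$$

*If only the coefficients of affine components of $g$ are random, then*

$$\mathcal R\le\mathcal R^*+O\big(\tau\sigma^2\mu^{-1}p^2\log\Lambda\big).$$

*Proof.* We first check (10). For a unit vector $z$, the Gaussian variable $z^\top C(x)\theta(t)$ lies in $[-G,G]$ with probability at least $3/4$. Its variance is therefore at most $G^2$. Since $P_m(t)\preceq\operatorname{Cov}_m\theta(t)$, each forecast has covariance at most $(\sigma^2+G^2)I_n$. Its mean has norm at most $G$. Hoeffding's lemma gives (10) for the mixture.

Let $m$ be the true model and $m'$ a nearest net point. We have $\|A^k-A'^k\|\le kB^2\|A-A'\|$. Hence the mean and covariance of $(\theta(1),\dots,\theta(T))$ have norm at most $\Lambda^{O(1)}$, and change by at most $\Lambda^{O(1)}\varepsilon$ between the two models. For given queries, Gaussian conditioning expresses the predictor through a fixed number of sums and products, and the inverse of one matrix bounded below by $\sigma^2I$. Thus

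$$\|\hat\theta_m(t)-\hat\theta_{m'}(t)\|+\|P_m(t)-P_{m'}(t)\|_F\le\Lambda^{O(1)}\varepsilon\,(1+\|y\|).\tag{12}$$

Let $\mathsf Q_0$ be the law of $y$ without conditioning on $\mathcal E$, and let $\mathsf P'$ be the law generated by the forecasts of $m'$. Each query depends only on past measurements, so the Kalman predictor of $m$ gives the exact conditionals of $\mathsf Q_0$. The Gaussian entropy formula yields

$$\mathrm{KL}(\mathsf Q_0\|\mathsf P')\le\sum_t\mathbb E\Big[\frac{M^2}{2\sigma^2}\|\hat\theta_m(t)-\tilde\theta_{m'}(t)\|^2+\frac{M^4}{2\sigma^4}\|P_m(t)-P_{m'}(t)\|_F^2\Big].$$

The first norm is at most $\operatorname{dist}(\hat\theta_m(t),\Theta)+\|\hat\theta_m(t)-\hat\theta_{m'}(t)\|$. By Jensen's inequality and (11), the distance terms contribute at most $1$. By (12) and $\mathbb E\|y\|^2\le\Lambda^{O(1)}$, the remaining terms contribute at most $1$ when $c_2$ is large.

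The law $\mathsf Q_0$ is a two-component mixture that gives the conditioned law $\mathsf Q$ weight at least $3/4$. Therefore

$$\tfrac34\,\mathrm{KL}(\mathsf Q\|\mathsf P')\le\mathrm{KL}(\mathsf Q_0\|\mathsf P')+\log2\le3.$$

Since $\mathsf P\ge\mathsf P'/|\mathcal M_0|$, we obtain $\mathrm{KL}(\mathsf Q\|\mathsf P)\le4+\log|\mathcal M_0|$.

For the last claim, $\nabla f_t(u)-\nabla f_t(x)$ is deterministic under the true model. Use it as $D_t$ and let $\delta\to0$ in (6). This is allowed because the algorithm does not depend on $D_t$ or $\delta$. ∎

**Remark 3 (Computational complexity).** The bank has $\Lambda^{O(p^2)}$ filters, which is polynomial in $T$ for fixed $p$. Rule (9) integrates over simulated runs, and we make no claim that it can be evaluated efficiently.

## IV. Worst-case examples and comparisons

### A. Two planar examples (quadratic cost function)

Let $\mu=1$. First take $F(z)=\frac12(z_1^2+\kappa z_2^2)$, $x=(r,0)$ and $u=(0,1)$, with $r>0$. The triple is admissible when $r<\kappa r/\sqrt{1+r^2}$, and its ratio is $r^2/\kappa$. Hence

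$$\rho^*(\kappa)\ge\kappa-1/\kappa.\tag{13}$$

Next put $k=(\kappa-1)/2$. Take a quadratic $F$ and points with

$$\nabla^2F=\begin{bmatrix}1+k&-k\\-k&1+k\end{bmatrix},\qquad x-u=(1,0),\qquad\nabla F(u)=(-\tfrac13,\gamma).$$

Then $\nabla F(x)=(\frac23+k,\gamma-k)$, so the triple is admissible when $2k\gamma>(\frac23+k)^2+k^2$. Also $F(x)-F(u)=\frac16+\frac k2$ and $F(u)-\min F\le\frac12(\frac19+\gamma^2)$. Hence $\rho^*(\kappa)>1$, and

$$\rho^*(\kappa)\ge1+\big(\tfrac{27}{16}-o(1)\big)(\kappa-1)^2\qquad\text{as }\kappa\to1.\tag{14}$$

### B. A hidden moving target (general cost function)

We now turn any admissible triple into a tracking problem. The minimizer occupies one of $K$ orthogonal planes. Gradients near it announce the next plane, while gradients at the origin do not. An algorithm that knows the first plane can therefore stay ahead through many moves.

**Theorem IV.1 (The factor is optimal).** *Fix $0<\mu<L$, $\sigma>0$, $G>0$, $1\le\rho<\rho^*(\kappa)$ and $c>0$. There exist $n$, $X$, $T$ and $K\ge2$ laws of cost sequences satisfying (A1)–(A2) such that every algorithm, under at least one of these laws, has*

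$$\mathcal R>\rho\,\mathcal R^*+c\log K.$$

*Proof.* We use two coding theorems for the channel $s\mapsto vs+\mathcal N(0,\sigma^2)$. Let $I(v)$ be its mutual information for a uniform input $s\in\{\pm1\}$. As $v\to0$, $I(v)=(1+o(1))v^2/(2\sigma^2)$. Draw $e^{(\nu_0+o(1))N}$ independent uniform words in $\{\pm1\}^N$, and transmit a uniformly chosen one. As $N\to\infty$:

- If $\nu_0<I(v)$, the expected error probability of the best decoder tends to zero [25].
- If $\nu_0>I(v)$, the expected total variation distance between the output law given the codebook and the output law of independent uniform signs tends to zero [26], [27].

*Step 1: the costs.* Choose an admissible triple with ratio above $\rho$. After a rigid motion and rescaling, $x=0$, $u=e_1=(1,0)$ and $\min F=0$. Write $\nabla F(0)=(a_1,a_2)$ and $b_2=\partial_2F(e_1)$. Then

$$a_1^2+a_2^2<b_2^2,\qquad F(0)>\rho F(e_1).$$

Let $r\ge1$ bound the norm of the minimizer of $F$. Fix $\epsilon>0$ so small that $2Lr\epsilon\le G$ and $\epsilon^2(a_1^2+a_2^2)/(2\sigma^2)<I(\epsilon b_2)$. Put

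$$J=\frac{\epsilon^2(a_1^2+a_2^2)}{2\sigma^2}-I(\epsilon a_2).$$

For a uniform sign $s$, this is the relative entropy of $\epsilon(a_1,sa_2)$ plus noise with respect to noise alone. Choose $\nu>J$ and $\nu'>I(\epsilon a_2)$ with $\nu+\nu'<I(\epsilon b_2)$. Set $K=\lceil e^{\nu N}\rceil$ and $K'=\lceil e^{\nu'N}\rceil$.

The coding theorems give deterministic words $S(k,k')\in\{\pm1\}^N$, for $k\le K$ and $k'\le K'$, with two properties.

- **(a)** A uniform pair $(k,k')$ can be decoded at amplitude $\epsilon b_2$ with error probability $o(1)$.
- **(b)** At amplitude $\epsilon a_2$, with $k'$ uniform, the output law given $k$ is within total variation $o(1)$ of that of independent signs, on average over $k$.

Let $n=2K$, write $x=(x^{(1)},\dots,x^{(K)})$ in planar blocks, and let $X$ be the centered ball of radius $r\epsilon$. Time consists of $m$ epochs of length $N$, where $m$ is fixed as $N\to\infty$. Draw independent uniform keys $k_1,\dots,k_{m+1}\le K$ and indices $k'_1,\dots,k'_m\le K'$. In epoch $j$, let the signs $s_t$ spell $S(k_{j+1},k'_j)$, and set

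$$f_t(x)=\epsilon^2F\big(x^{(k_j)}_1/\epsilon,\ s_tx_2^{(k_j)}/\epsilon\big)+\frac\mu2\sum_{k\ne k_j}\|x^{(k)}\|^2.$$

These costs satisfy (A1)–(A2) and have minimum zero. The $k$th law is the law given $k_1=k$.

*Step 2: the informed algorithm.* In epoch $j$, play $\epsilon e_1$ in block $k_j$ and zero elsewhere. Each step costs $\epsilon^2F(e_1)$. The second coordinate of that block returns $\epsilon b_2s_t$ plus noise. By (a), the algorithm decodes all successive keys with probability $1-o(1)$. The cost of any step is at most $2Lr^2\epsilon^2$, so under every law

$$\mathcal R^*\le mN\epsilon^2\big(F(e_1)+o(1)\big).\tag{15}$$

*Step 3: the uninformed algorithm.* Let $k_1$ be uniform, and fix any algorithm. Conditioning on its seed, we may take it deterministic. Define

$$V_j=\sum_{t\text{ in epoch }j}\|x_t^{(k_j)}\|^2,\qquad V=\sum_{j\le m}V_j.$$

We compare the true experiment $\mathbb P$ with two others. Under $\mathbb P_1$, the vector $y_t-\mu x_t$ is noise plus the signal $\epsilon(a_1,s_ta_2)$ placed in block $k_j$. Under $\mathbb P_2$ the same holds, but the signs are independent, uniform and independent of the keys. In both experiments $y_t-\mu x_t$ does not depend on the queries. By (b), their laws of (keys, measurements) are within total variation $o(1)$.

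Under $\mathbb P_2$, the key $k_j$ is uniform and independent of the measurements before epoch $j$. Let $\mathbb P_0$ be obtained from $\mathbb P_2$ by deleting the signal in epoch $j$. Under $\mathbb P_0$, the key $k_j$ is independent of the queries in that epoch, so

$$\mathbb E_0V_j\le Nr^2\epsilon^2/K.$$

For $k_j$ and the measurements through epoch $j$, the log-likelihood ratio of $\mathbb P_2$ to $\mathbb P_0$ is a sum of $N$ terms. Under $\mathbb P_2$, they are independent and identically distributed with mean $J$. Fix $J<J'<\nu$ and $\zeta>0$. The law of large numbers and Markov's inequality give

$$\mathbb P_2(V_j>\zeta/m)\le o(1)+e^{J'N}\,\frac{mNr^2\epsilon^2}{K\zeta}=o(1).$$

Hence $\mathbb P_1(V>\zeta)=o(1)$, uniformly over algorithms.

Given the keys, the signs and the past, the means of $y_t$ under $\mathbb P$ and $\mathbb P_1$ differ by at most $L\|x_t^{(k_j)}\|$. Let $\mathbb P_\zeta$ use the true mean while the running sum defining $V$, including the current query, is at most $\zeta$. Afterwards let it use the mean of $\mathbb P_1$. Then

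$$\mathbb P_\zeta(V\le\zeta)=\mathbb P(V\le\zeta),\qquad\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_1)\le\frac{L^2\zeta}{2\sigma^2}.$$

Pinsker's inequality gives $\mathbb P(V>\zeta)\le o(1)+L\sqrt\zeta/(2\sigma)$.

On $\{V\le\zeta\}$, every step costs at least $\epsilon^2F(0)-G\sqrt\zeta$. Letting $N\to\infty$ and then $\zeta\to0$, the regret averaged over the $K$ laws is at least

$$mN\epsilon^2\big(F(0)-o(1)\big),\tag{16}$$

uniformly over algorithms.

*Step 4: comparison.* Choose $m$ with $m\epsilon^2(F(0)-\rho F(e_1))>c\nu$. Since $\log K=(\nu+o(1))N$, the bounds (15) and (16) prove the claim for large $N$. ∎

**Corollary IV.2 (Exact value of a model).** *Consider guarantees $\mathcal R\le\rho\mathcal R^*+c\log K$ for arbitrary families of $K$ laws, with $c$ depending only on $\rho,\mu,L,\sigma,G$. As $G/\sigma\to0$, the infimum of the achievable factors $\rho$ tends to $\rho^*(\kappa)$. Moreover,*

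$$\kappa-\frac1\kappa\le\rho^*(\kappa)\le\kappa,\qquad\rho^*(\kappa)=1+\Big(\frac{27}{16}+o(1)\Big)(\kappa-1)^2\quad\text{as }\kappa\to1.$$

*Proof.* By Theorem IV.1, no factor below $\rho^*(\kappa)$ is achievable for any $G$. Apply Theorem III.4 with uniform weights to algorithms within $\sigma^2/\mu$ of optimal for the $K$ laws. Bound (7) shows that every larger factor is achievable when $G/\sigma$ is small.

The factors in (5) and (6), the latter with $\delta=(L-\mu)/2$, are achievable in the same way. Letting $\tau\to1$ gives $\rho^*(\kappa)\le\kappa$ and $\rho^*(\kappa)\le1+\frac{27}{16}\kappa(\kappa-1)^2$. The lower bounds are (13) and (14). ∎

**Remark 4.** The example has finitely many cost functions, so it has the form $g(x)^\top\theta(t)$. Its dynamics are nonlinear and its dimension is large. We do not determine the best factor in fixed dimension, for large $G/\sigma$, or within the linear Gaussian class.

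## V. Conclusion

We bounded the advantage that knowledge of the dynamics gives in tracking a strongly convex minimizer from noisy gradients. When noise dominates, that advantage is the factor $\rho^*(\kappa)$ in the worst case, apart from a term logarithmic in the number of models. The factor tends to one when the curvature is predictable. Minimizing a good forecast attains these bounds without an exploration phase. Open problems include efficient forecasters for large $p$, active constraints, and the exact factor for accurate gradients.

## References

[1] S. Tripathi, F. Pasqualetti, M. Raissi. Online optimization with unknown time-varying parameters using noisy gradient measurements. *IEEE Control Syst. Lett.*, 10, 2026. arXiv:2605.22251.

[2] S. Tripathi, A. A. Al Makdah, F. Pasqualetti. Online optimization with unknown time-varying parameters. *IEEE Control Syst. Lett.*, 9, 2025.

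[3] S. Tripathi, M. Raissi. Cooperative learning of shared latent dynamics for distributed online optimization. arXiv:2611.15953.

[4] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, G. B. Giannakis. Time-varying convex optimization: Time-structured algorithms and applications. *Proc. IEEE*, 108, 2020.

[5] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Oper. Res.*, 63, 2015.

[6] J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356.

[7] N. Bastianello, R. Carli, S. Zampieri. Internal model-based online optimization. *IEEE Trans. Autom. Control*, 69, 2024.

[8] G. Bianchin, B. Van Scoy. The internal model principle of time-varying optimization. *IEEE Trans. Autom. Control*, 71, 2026.

[9] U. Casti, S. Zampieri. Stochastic models for online optimization. arXiv:2411.19056.

[10] W. J. A. van Weerelt, L. Zhang, S. Zhang, N. Bastianello. Self-identifying internal model-based online optimization. arXiv:2511.20411.

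[11] A. Tsiamis, G. Pappas. Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141.

[12] Y. Bar-Shalom, E. Tse. Dual effect, certainty equivalence, and separation in stochastic control. *IEEE Trans. Autom. Control*, 19, 1974.

[13] L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, M. Fazel. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412.

[14] T. van Erven, W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

[15] Y.-H. Yan, P. Zhao, Z.-H. Zhou. Universal online learning with gradient variations: A multi-layer online ensemble approach. arXiv:2307.08360.

[16] A. Agarwal, H. Luo, B. Neyshabur, R. E. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

[17] M. Raginsky, A. Rakhlin. Information-based complexity, feedback and dynamics in convex programming. *IEEE Trans. Inf. Theory*, 57, 2011.

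[18] H. Sato. An outer bound to the capacity region of broadcast channels. *IEEE Trans. Inf. Theory*, 24, 1978.

[19] A. D. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 54, 1975.

[20] A. Khisti, G. W. Wornell. Secure transmission with multiple antennas, Part II: The MIMOME wiretap channel. *IEEE Trans. Inf. Theory*, 56, 2010.

[21] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

[22] D. T. Magill. Optimal adaptive estimation of sampled stochastic processes. *IEEE Trans. Autom. Control*, 10, 1965.

[23] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[24] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

[25] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[26] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39, 1993.

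[27] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59, 2013.
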